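\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\T}{\mathsf T}

\begin{document}
\title{Which Strategy Spaces Reproduce the Full Minority Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowd-Anticrowd theory replaces the full strategy space of the Minority Game by a much smaller one. We determine when such a replacement is valid, for games with random histories in the thermodynamic limit. We consider all spaces which are closed under anticorrelation and whose responses to different histories are uncorrelated. Let $\rho$ be the overlap of two randomly drawn strategies of memory $m$, and put $\kappa=2^m\E\rho^4$. If $\kappa\to0$, the game has the same volatility at finite rescaled times, and the same stationary predictability, as the full game. This holds for the batch game with sign or Lipschitz payoff, and for the on-line game with Lipschitz payoff and thermal agents. If $\kappa\not\to0$, the predictability differs already for two strategies per agent in the dilute regime. Consequently no space in this class with $O(2^m)$ strategies reproduces the full game, whereas explicit spaces of any larger order do.
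\end{abstract}

\section{Introduction}

In the Minority Game (MG) of Challet and Zhang \cite{CZ1}, $N$ agents repeatedly try to choose the less popular of two options. Each holds a few strategies, which prescribe an action for each of $P=2^m$ histories. Although there are $2^P$ strategies, the volatility is governed by $\alpha=P/N$ \cite{Savit}. To explain this, Challet and Zhang introduced a Reduced Strategy Space (RSS) of only $2P$ strategies \cite{CZ2}. Crowd-Anticrowd theory is built on that space \cite{HJJH,HJ}. Hart and Johnson regard it as a minimal representative of the Full Strategy Space (FSS), and argue that the game is controlled by the correlations between pairs of strategies \cite{HJ}.

The replica and generating functional theories \cite{CMZ,HC,CH} work instead in the FSS. The identification of the two settings has rested on simulations, and there are variants of the game in which simulations contradict it \cite{peer,hyp}. This leaves two questions. Which strategy spaces reproduce the full game? How small can they be?

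We answer both for a natural class of spaces, which contains the FSS and every union of reduced spaces. The answer depends only on the distribution of Hamming distances, through a single fourth moment $\kappa$. Pair correlations therefore do decide the matter, as the Crowd-Anticrowd picture suggests. The RSS itself fails the test. A suitable union of $k$ reduced spaces passes it as soon as $k\to\infty$, however slowly.

The closest mathematical results are universality theorems for iterative algorithms, with independent matrix entries \cite{BLM} or with randomly signed structured matrices \cite{DLS,WZF}. The structured results assume a bounded operator norm and overlaps of size $P^{-1/2+o(1)}$. Both assumptions fail in small strategy spaces, where the same strategy is dealt to many agents. For linear codes, dual distance at least five is known to give the Marchenko--Pastur law \cite{BT,XX}. We follow the polynomial method of \cite{BLM,DLS,WZF}, in a diagrammatic form close to \cite{Male,JP}. The new ingredients are a bound on every diagram in terms of $\kappa$ alone, a substitute for the operator norm, and a matching converse.

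Histories are drawn at random throughout, following Cavagna \cite{Cav}. Real histories, which can change the volatility \cite{Ho}, are not covered.

Section 2 describes the game and states the results. Section 3 proves that the criterion is sufficient. Section 4 proves that it is necessary and constructs the smallest spaces. Section 5 concludes.

\section{Description of the Minority Game}

\subsection{Strategy spaces}

A strategy is a vector $a\in\{-1,1\}^P$. A strategy space is a set of strategies with the uniform distribution. We call it \emph{unbiased} if it is invariant under $a\mapsto-a$ and
\begin{equation}\label{iso}
\E\,a^\mu a^\nu=\delta_{\mu\nu}.
\end{equation}
The FSS is unbiased. So is any RSS, meaning the rows of a Hadamard matrix together with their negatives, and so is any disjoint union of these. \emph{All spaces below are unbiased.}

Two strategies at Hamming distance $d$ have overlap $\rho(a,b)=P^{-1}\sum_\mu a^\mu b^\mu=1-2d/P$. By \eqref{iso}, $\E_b\,\rho(a,b)^2=1/P$ for every $a$, so the second moment cannot distinguish between spaces. For independent $a,b$ define
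\begin{equation}
\kappa=P\,\E\,\rho(a,b)^4 .
\end{equation}
Then $1/P\le\kappa\le1$. An RSS has $\kappa=1$, while the FSS has $\kappa=(3P-2)/P^2$.

\subsection{Dynamics}

Agent $i$ draws $s\ge2$ strategies $a_{i1},\dots,a_{is}$ independently from the space. Their scores $U_{ir}$ start as independent centred Gaussians of variance $\varsigma^2\ge0$. A \emph{thermal} agent \cite{TMG} plays strategy $r$ with probability proportional to $\exp(\Gamma U_{ir})$, where $0<\Gamma<\infty$. A \emph{best-response} agent plays its highest-scoring strategy, and in that case we assume $\varsigma>0$. The attendance $A^\mu$ is the sum of the responses to $\mu$ of the strategies in play. When history $\mu$ is called, all scores change by
\begin{equation}\label{update}
U_{ir}\ \longrightarrow\ U_{ir}-P^{-1/2}\,a_{ir}^\mu\,g\big(A^\mu/\sqrt P\big).
\end{equation}

\begin{itemize}
\item In the \emph{batch} game the agents choose once per round, and each history is then called independently with probability $\theta\in(0,1]$. The agents may be of either kind. The payoff $g$ is the sign function, as in \cite{HJ}, or any odd Lipschitz function.
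\item In the \emph{on-line} game one uniformly random history is called per timestep, and the agents choose afresh each time. Here the agents are thermal and $g$ is odd and Lipschitz.
\end{itemize}

The \emph{predictability} is
\begin{equation}
H=\min_p\ \frac1P\sum_\mu\Big(\sum_{i,r}p_{ir}a_{ir}^\mu\Big)^2,
\end{equation}
where each $p_i$ is a probability vector. Section 3.7 recalls why it is the mean square of the long-run average attendance when the payoff is linear.

Limits are taken as $P\to\infty$ and $N/P\to c=1/\alpha\in(0,\infty)$, with all other parameters fixed.

\subsection{Results}

\begin{theorem}\label{suff}
Suppose that $\kappa\to0$. The following converge in probability to deterministic limits, which are the same as in the FSS.
\begin{itemize}
\item[(a)] In the batch game, for any fixed rounds $t,t'$, the correlation
\[
\frac1{NP}\sum_\mu A^\mu(t)A^\mu(t'),
\]
and the empirical distribution of the agents' score trajectories up to round $t$. The case $t=t'$ is the volatility $\sigma^2/N$.
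\item[(b)] In the on-line game, for any fixed $\tau>0$, the volatility
\[
\frac1{\tau P}\sum_{t<\tau P}\frac{A(t)^2}{N},
\]
where $A(t)$ is the attendance at timestep $t$.
\item[(c)] The predictability $H/N$.
\end{itemize}
\end{theorem}

We call a sequence of spaces \emph{faithful} if (a)--(c) hold for all values of the parameters.

\begin{theorem}\label{nec}
Let $s=2$ and $\alpha\ge1$. There is an absolute constant $C$ such that, for every sequence of spaces,
\begin{equation}\label{upper}
\frac{\E H}{N}\le\frac12-\frac1{2\alpha}-\frac{\kappa}{8\alpha}+\frac{C}{\alpha^{1.04}}+o(1).
\end{equation}
In the FSS, $\E H/N\ge\frac12-\frac1{2\alpha}-o(1)$. If $\kappa\not\to0$, then for all sufficiently large $\alpha$ statement (c) fails, and so does (a) for best-response agents with linear payoff and $\theta=1$. Hence a sequence of spaces is faithful if and only if $\kappa\to0$.
\end{theorem}

\begin{theorem}\label{size}
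A space of $M$ strategies has $\kappa\ge2P/M$. For $P=2^m\ge8$ and every $1\le k\le P$, there is an explicit union of $k$ reduced spaces with $\kappa\le1/k+4/P$. Hence faithful spaces of at most $M$ strategies exist if and only if $M/P\to\infty$.
\end{theorem}

\section{Derivation of the criterion}

Write $X^r_{i\mu}=a_{ir}^\mu/\sqrt P$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for norms and inner products normalized as averages over coordinates. Constants $C$ do not depend on $P$ or on the space.

\subsection{Qualitative explanation}

Take a linear payoff, $\theta=1$, and agents playing independent strategies $b_1,\dots,b_N$. In one round the score of a further strategy $a$ changes by $-\sum_i\rho(a,b_i)$. In the RSS this is the size of the anticrowd of $a$ minus the size of its crowd. In the FSS it is a sum of many tiny terms. The variance is $1/\alpha$ in every unbiased space, but the fourth cumulant is $\kappa/\alpha+o(1)$. So $\kappa\to0$ is the condition for this first step to be Gaussian.

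From then on the strategies in play depend on all the overlaps, and correlations of every order enter. We shall show that $\kappa$ controls them all.

\subsection{Correlation diagrams}

Nash-Williams \cite{NW} proved that a loopless multigraph is a union of two forests if every nonempty set of $n$ vertices spans at most $2n-2$ edges. We use this consequence:

\begin{quote}
$(*)$ A loopless multigraph with $v\ge2$ vertices and at least $2v-1$ edges has a vertex set $S$, $|S|\ge2$, which carries two edge-disjoint spanning trees and one further edge.
\end{quote}
To see it, take a minimal nonempty edge set having more than $2n-2$ edges on its $n$ vertices, and delete one edge.

Consider finite sets equipped with measures. Call a kernel $K$ between two of them \emph{tame} if $|K|\le1$, every row and column has $L^2$ norm at most $1$, and the operator norm is at most $1$. The composition of two tame kernels is tame, even with a function bounded by $1$ inserted between them. The next lemma is related to the graph-sum bounds of \cite{MS}.

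\begin{lemma}\label{tame}
Take a connected multigraph with all degrees even. Put a measure space and a function bounded by $1$ at each vertex, and a tame kernel on each edge. Fix the variable at one vertex, the root. The integral of the product over all other variables has modulus at most $1$.
\end{lemma}

\begin{proof}
We use induction on the number $v$ of vertices. Loops can be absorbed into the vertex functions, which also settles $v=1$. A vertex of degree two other than the root can be integrated out by composing its two kernels. If there is no such vertex, there are at least $2v-1$ edges, and $(*)$ provides $S$ with trees $T_1,T_2$.

Give the product of the spaces in $S$ the measure $\nu$ with density $\prod_{e\subset S}|K_e|$. Fix any one coordinate. By Cauchy--Schwarz, the integral of this density over the other coordinates is at most
\[
\Big(\int\prod_{e\in T_1}K_e^2\Big)^{1/2}\Big(\int\prod_{e\in T_2}K_e^2\Big)^{1/2}\le1,
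\]
as one sees by integrating out leaves. Thus each marginal of $\nu$ is dominated by the original measure.

Contract $S$ to one vertex carrying $\nu$, and absorb the signs into its vertex function. The kernels leaving $S$ remain tame, and all degrees remain even. If the root is outside $S$, apply the induction hypothesis. If it is inside, apply the hypothesis with the contracted vertex as root, and then integrate over the other coordinates of $S$.
\end{proof}

Give the histories the counting measure, and give the strategy space $P$ times its probability measure. Both have mass $P$. By \eqref{iso}, the kernel $X(a,\mu)=a^\mu/\sqrt P$ is tame, and hence so is $\rho=XX^\T$. For a connected bipartite multigraph $D$ with strategy and history vertices, put
\[
w(D)=\frac1P\int\prod_{e\in D}X_e .
\]

\begin{lemma}\label{key}
If all degrees of $D$ are even, then $|w(D)|\le1$. Moreover there is a number $\chi(D)\in\{0,1\}$, independent of $P$ and of the space, with
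\[
|w(D)-\chi(D)|\le\sqrt2\,\kappa^{1/4}.
\]
\end{lemma}

\begin{proof}
The first claim is Lemma \ref{tame}. For the second, two moves leave $w$ unchanged. By \eqref{iso}, we may delete a strategy vertex of degree two and identify its neighbours. We may also delete a history vertex of degree two whose edges go to the same strategy vertex. Apply these moves for as long as possible. If a single vertex remains, then $w=1$.

Otherwise, sum out the remaining history vertices of degree two, producing edges with kernel $\rho$. The result is loopless with all degrees at least four. So $(*)$ gives $S$, $T_1$, $T_2$ and a further edge $e_0$. Fix the variables in $S$ and bound the rest of the diagram by Lemma \ref{tame}. Cauchy--Schwarz then gives
\[
|w(D)|^2\le\frac1P\int K_{e_0}^2\prod_{e\in T_2}K_e^2,
\]
where the integral is over the variables in $S$.

The region $K_{e_0}^2\le\sqrt\kappa$ contributes at most $\sqrt\kappa$. The other region occurs only if $K_{e_0}=\rho$, because $X^2=1/P\le\kappa$. There, discard one edge of $T_2$ from the cycle closed by $e_0$, and integrate out leaves towards $e_0$. This leaves at most $P\,\E[\rho^2;\rho^2>\sqrt\kappa]\le\sqrt\kappa$.
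\end{proof}

\subsection{Polynomial observables}

Multiply column $\mu$ of all the $X^r$ by a common random sign, independently for each $\mu$. Since $g$ is odd, this affects none of the quantities in Theorem \ref{suff}. Also give each agent and each history a finite vector of independent standard Gaussian \emph{marks}. These will generate the initial scores, the decision noise and the calls.

A \emph{diagram} is now a connected bipartite multigraph with agent and history vertices. Each edge has a colour $r\le s$ and each vertex has a monomial. Label the vertices by distinct agents and distinct histories. The weight of a labelling is the product of the entries $X^r_{i\mu}$ over the edges and of the monomials evaluated at the marks. Let $W(D)$ be the sum of the weights, divided by $P$.

If $D$ has a root, let $Z_D$ be the vector whose coordinates are the sums of the weights with a given root label. A \emph{polynomial observable} is a finite linear combination of vectors $Z_D$ with roots of the same type. Summing over the ways in which labels can coincide shows that this class is closed under coordinatewise products and under $X^r$ and $X^{r\T}$.

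A \emph{double tree} is a tree in which each edge has been replaced by two edges of one colour.

\begin{lemma}\label{poly}
Suppose that $\kappa\to0$.
\begin{itemize}
\item[(i)] $W(D)$ converges in $L^2$. If $D$ is a double tree with $n$ agent vertices, the limit is $c^n$ times the product of the means of its monomials. Otherwise the limit is zero.
\item[(ii)] On the agents, and likewise on the histories, there is a countable family of generators such that every polynomial observable is a polynomial in finitely many of them. Their joint empirical moments converge in probability to those of a Gaussian family which does not depend on the space.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Allow $D$ to have $q$ components, and normalize by $P^{-q}$. Split each agent vertex into one strategy vertex per colour present, counting an isolated agent as one. This gives $n'$ independent strategies. The expectation vanishes unless all degrees are now even, by the symmetry $a\mapsto-a$ and the random column signs.

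Remove the requirement of distinct history labels by M\"obius inversion. Each resulting term merges some history vertices, and has, say, $q'$ components. Up to a constant it equals
\[
(c^n+o(1))\,P^{\,n-n'+q'-q}\prod_{\text{components}}w .
\]
The exponent is at most zero, since each split creates at most one component. By Lemma \ref{key}, $\E W(D)$ has a limit independent of the space, which we may compute in the FSS.

In the FSS each coloured edge must have even multiplicity. With $v$ vertices and $e$ edges, the term is then of order $P^{v-q-e/2}$. It survives exactly when every component is a double tree, and its limit factorizes over the components. Finally, $W(D)^2$ is $W(D\sqcup D)$ plus $1/P$ times a sum of connected diagrams. So the variance tends to zero.

(ii) Call a rooted diagram a \emph{branch} if its root has monomial $1$ and deleting the root leaves a nonempty connected graph. The generators are the root marks and the $Z_D$ of branches. For any rooted $D$, the product of its branches and its root monomial equals $Z_D$ plus diagrams with fewer vertices. By induction, $Z_D$ is a polynomial in the generators.

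Now expand the empirical mean of a product of generators. Coinciding labels join the branches into clusters, which are the components left after deleting the root. In a double tree each cluster has exactly two edges to the root, so it contains one or two branches. By (i), the limit factorizes over the clusters and the root monomial. This is Wick's formula for a Gaussian family, in which the branches may have nonzero means and are independent of the marks.
\end{proof}

\subsection{The influence of small groups}

To go beyond polynomials, we must know that a small group of agents cannot move the attendance much. The operator norm of $X^r$ may diverge, so we need a replacement. The proof uses Maurey's random sampling. Sums over small sets of rows play a similar role in \cite{ALPT}, under stronger tail assumptions.

Fix an increasing concave function $\Psi$ which equals $y\log(1/y)\log\log(1/y)$ for small $y$ and is affine for larger $y$. Note that $\int_0dy/\Psi(y)=\infty$.

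\begin{lemma}\label{groups}
Let $X$ have independent unit rows $X_1,\dots,X_N\in\mathbb R^P$ with $\E X_iX_i^\T=I/P$, and let $N\to\infty$ with $N\le c_1P$. With probability tending to one, for all $f\in\mathbb R^N$,
\begin{align}
N^{-1}|X^\T f|^2&\le C_q\|f\|_q^2&&(q>2),\label{Lq}\\
N^{-1}|X^\T f|^2&\le C\,\Psi\big(\|f\|_2^2+1/N\big)&&(\|f\|_\infty\le1).\label{osg}
\end{align}
The constants depend only on $c_1$ and $q$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that, for a large constant $C_0$ and with probability tending to one, every signed sum of $k$ distinct rows has squared length at most
\[
\Theta(k)=C_0k\log(\ee^2N/k).
\]

Take a minimal set $B$ violating this, with $|B|=k$. Choose the signs $\epsilon_i$ to maximize the length of $u=\sum_B\epsilon_iX_i$. Put $\lambda=C_0\log(\ee N/k)$, so that $\Theta(k)-\Theta(k-1)\ge\lambda$ and $\Theta(k)\le2\lambda k$. Minimality gives
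\[
|u|\le2\sqrt{\lambda k},\qquad \epsilon_iX_i\cdot u\ge\lambda/2\quad(i\in B).
\]

Let $L=10^4$. Keep each element of $B$ independently with probability $\gamma=L/\lambda$. This gives a subset $B'$ with signed sum $u'=\gamma u+z$. By Markov's inequality, some outcome has $|B'|\le3\gamma k$ and $|z|^2\le3\gamma k$. Since the signs were maximizing,
\[
\sum_{i\in B}|X_i\cdot z|\le|u|\,|z|\le2\sqrt{3L}\,k .
\]
So at most $k/4$ rows of $B$ have $|X_i\cdot z|>L/4$. Also $|B'|\le k/4$ when $C_0$ is large. Hence at least $k/2$ rows outside $B'$ satisfy $|X_i\cdot u'|\ge L/4$, while $|u'|\le3L\sqrt{k/\lambda}$.

Fix a signed set $B'$, and condition on its rows, with $|u'|$ obeying this bound. By Chebyshev's inequality, each other row has $|X_i\cdot u'|\ge L/4$ with probability at most $144k/(\lambda P)$. The probability that $k/2$ of them do so is at most $(288\,\ee\,c_1/\lambda)^{k/2}$. The number of signed sets $B'$ is at most $(2\ee N/3\gamma k)^{3\gamma k}$, which is at most $\ee^k$ for large $C_0$. The resulting sum over $k$ tends to zero by dominated convergence, because $\lambda\ge C_0$ and $\lambda\to\infty$ for each fixed $k$.

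\emph{Step 2.} Order the coordinates of $f$ by decreasing modulus, and cut them into dyadic blocks. Apply Step 1 and convexity to each block. The $n$th largest modulus is at most $\|f\|_q(N/n)^{1/q}$, so the sum over blocks gives \eqref{Lq}.

\emph{Step 3.} Let $u\ne0$ be a signed sum over a set $B$ of $n$ rows, and put $n'=n\log(\ee^2N/n)$. Given these rows,
\[
\sum_{i\notin B}\min\big\{1,\ n'(X_i\cdot u)^2/|u|^2\big\}
\]
is a sum of independent variables in $[0,1]$ with total mean at most $c_1n'$. There are at most $\ee^{n'}$ signed sets of size $n$. By Chernoff's bound, with probability tending to one all these sums are at most $Cn'$.

At most $Cn'$ terms therefore equal $1$. Treat those rows by Step 1 and the others by Cauchy--Schwarz. For any $f'$ supported outside $B$ we obtain
\begin{equation}\label{cross}
|u\cdot X^\T f'|\le C|u|\big(|f'|+\|f'\|_\infty\sqrt n\,\log(\ee^2N/n)\big).
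\end{equation}

Now let $\|f\|_\infty\le1$ and $|f|^2\le k$, with $1\le k\le N$ an integer, and put $J=\log(\ee^2N/k)$. Let $B_0$ contain the $k$ largest coordinates, and let $B_j$ contain those with ranks in $(2^{j-1}k,2^jk]$. There are $O(J)$ blocks. Let $u_j$ be the contribution of $B_j$ to $X^\T f$. Step 1 and convexity give
\[
|u_j|\le b_j:=C\sqrt{2^jkJ}\,\max_{B_j}|f_i|,\qquad\sum_jb_j^2\le CkJ .
\]

Choose $j_0=\lceil2\log_2J\rceil$. The products $u_j\cdot u_{j'}$ with $|j-j'|\le j_0$ sum to at most $CkJ\log J$. The part $f'$ of $f$ beyond block $j+j_0$ has $\|f'\|_\infty^2\le2^{-j-j_0}$. So \eqref{cross} and convexity give $|u_j\cdot X^\T f'|\le Cb_j\sqrt k$, and these terms sum to at most $CkJ$. Thus $|X^\T f|^2\le CkJ\log J$, which proves \eqref{osg}.
\end{proof}

Lemma \ref{groups} applies to each $X^r$, whatever the value of $\kappa$. It also applies to the matrices with entries $a_{ir}^\mu a_{ir'}^\mu/\sqrt P$ for $r\ne r'$.

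\subsection{The batch game}

Assume $\kappa\to0$. By Lemma \ref{poly}, each polynomial observable $f$ has a limiting random variable $f^\infty$, which is a polynomial in a Gaussian family. Gaussian laws are determined by their moments. Hence the empirical laws of polynomial observables converge, together with all moments.

Say that a sequence of random vectors $u$ \emph{has limit $V$ in $L^q$} if, for every $\epsilon>0$, there is a polynomial observable $f$ with
\[
\|V-f^\infty\|_{L^q}<\epsilon,\qquad\Pr(\|u-f\|_q>\epsilon)\to0 .
\]
The joint empirical law of finitely many such vectors then converges, along with its $q$th moments. Limits can be propagated by two rules.

\begin{itemize}
\item[R1.] $X^{r\T}$ takes limits in $L^3$ to limits in $L^2$, and $X^r$ takes limits in $L^2$ to limits in $L^{3/2}$.
\item[R2.] Suppose that a tuple $u$ has limit $V$ in $L^q$, and that $\phi$ has at most linear growth and is almost surely continuous at $V$. Then $\phi(u)$ has limit $\phi(V)$ in $L^q$. If $\phi$ is bounded, this holds for every finite exponent.
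\end{itemize}

For R1, polynomial observables are mapped to polynomial observables, and \eqref{Lq} and its dual control the errors. The same bounds extend the limiting maps from polynomials to $L^3$ and $L^2$.

For R2, first approximate $\phi$ by a bounded Lipschitz function $\phi_1$. The empirical error converges to the limiting error, by convergence of the empirical law. Next replace $u$ by a polynomial observable $f$. Finally, $\phi_1(f)$ is a bounded continuous function of finitely many generators, and polynomials are dense in Gaussian $L^q$. Neither rule depends on the space.

\begin{proof}[Proof of Theorem \ref{suff}(a)]
Let $p_r(t)$ be the indicator vector of the agents playing strategy $r$. The game reads
\begin{equation}\label{prog}
\frac{A(t)}{\sqrt P}=\sum_rX^{r\T}p_r(t),\qquad U_r(t)=U_r(0)+X^rx(t),
\end{equation}
where $x(0)=0$, and $x_\mu$ decreases by $g(A^\mu/\sqrt P)$ when $\mu$ is called. A thermal choice is a best response after adding independent Gumbel noise, which we generate from the marks.

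By induction, R1 and R2 give limits for the scores in $L^{3/2}$, for the choices in $L^3$, and for $A/\sqrt P$ and $x$ in $L^2$. It remains to check that the discontinuities carry no limiting mass.

For thermal agents, the fresh noise excludes ties. For best-response agents, condition on everything except the initial scores of agent $i$. These affect the game before round $t$ only through that agent's choices, for which there are $s^t$ possibilities. For each possibility the agent's score increments are determined. The probability that two of its scores are within $\epsilon$ is therefore at most $C_t\epsilon/\varsigma$.

For the sign payoff, the limit of $A(t)/\sqrt P$ must have no atom at zero. By the induction we may check this in the FSS. About $2^{1-s}N$ agents hold strategies which all agree on a given $\mu$. Condition on everything except these common responses, and call their sum $\omega$. The responses cancel from all score differences. So they affect the choices only through the earlier signs at $\mu$, for which there are at most $3^t$ possibilities. For each possibility, $A^\mu(t)$ is $\omega$ plus a constant. Hence
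\[
\Pr\big(|A^\mu(t)|\le\epsilon\sqrt P\big)\le3^tC\epsilon+o(1).\qedhere
\]
\end{proof}

\subsection{The on-line game}

\begin{proof}[Proof of Theorem \ref{suff}(b)]
Let each history be called at the jumps of its own Poisson process of rate one. Work on the event of Lemma \ref{groups}. Writing $p_{ir}(U)$ for the choice probabilities, put
\[
\bar A(U)=\sum_rX^{r\T}p_r(U),\qquad v(U)=\frac1P\sum_i\Big(1-\sum_rp_{ir}^2\Big).
\]
At a call of $\mu$, the variable $A/\sqrt P$ has mean $\bar A_\mu$ and variance
\[
v_\mu=v-\frac1P\sum_{r\ne r'}\sum_ip_{ir}p_{ir'}a_{ir}^\mu a_{ir'}^\mu .
\]
Lemma \ref{groups} gives $\|\bar A\|_2\le C$ and $P^{-1}\sum_\mu(v_\mu-v)^2\le C/P$, uniformly in $U$. The fluctuation about the mean is a sum of independent terms of size at most $2/\sqrt P$. By the central limit theorem, we can couple each call with a fresh standard Gaussian $Z$ so that
\begin{equation}\label{clt}
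\frac1P\sum_\mu\E\big(A/\sqrt P-\bar A_\mu-\sqrt v\,Z\big)^2=o(1),
\end{equation}
uniformly in $U$.

Divide $[0,\tau]$ into intervals of length $\delta$. Define comparison scores $\tilde U$, with the same initial values, and let $U^\circ$ be their value at the start of the current interval. At the first call of $\mu$ in an interval, update $\tilde U$ by \eqref{update} with normalized attendance
\[
\tilde A=\bar A_\mu(U^\circ)+\sqrt{v(U^\circ)}\,Z .
\]
At later calls in that interval use $\tilde A=0$.

At the ends of the intervals this is an iteration of the form \eqref{prog}, and the scalar $v$ converges to a constant at each stage. By R1 and R2, $P^{-1}\sum_{\rm calls}\tilde A^2$ has a limit independent of the space.

To compare the two processes, put $\psi(u)=\sqrt{1+u^2}-1$ and
\[
\mathcal E=\frac1N\,\E\sum_{i,r}\psi(U_{ir}-\tilde U_{ir}).
\]
Let $\mathcal D$ be the mean of $(A/\sqrt P-\tilde A)^2$ at a call of a uniformly random history. Since $\psi''\le1$ and $(X^r_{i\mu})^2=1/P$, Taylor's formula gives
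\begin{equation}\label{gen}
\dot{\mathcal E}\le C\sum_r\E\big\|X^{r\T}\psi'(U_r-\tilde U_r)\big\|_2^2+C\mathcal D .
\end{equation}
The same computation gives $N^{-1}\E\sum\psi(\tilde U_{ir}-U^\circ_{ir})=O(\delta)$.

Both $p_i$ and $(1-\sum_rp_{ir}^2)^{1/2}$ are bounded Lipschitz functions of the scores of agent $i$. For the latter, note that it is the length of the vector $(\sqrt{p_{ir}p_{ir'}})_{r\ne r'}$. Their squared differences are therefore bounded by a constant times the sum of $\psi$ over the score differences. Repeated calls contribute $O(\delta)$ to $\mathcal D$, because the calls in an interval are independent of $U^\circ$. Hence \eqref{osg}, \eqref{clt} and Jensen's inequality give
\[
\mathcal D\le C\Psi(\mathcal E+\delta)+o(1).
\]
Since $|\psi'|\le1$ and $\psi'^2\le2\psi$, the first term of \eqref{gen} obeys the same bound. Thus
\[
\dot{\mathcal E}\le C\Psi(\mathcal E+\delta)+o(1),\qquad\mathcal E(0)=0 .
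\]

The integral of $1/\Psi$ diverges at zero. By Osgood's lemma, $\mathcal E$ and $\mathcal D$ tend to zero uniformly on $[0,\tau]$, as $P\to\infty$ and then $\delta\to0$. So $P^{-2}\sum_{\rm calls}A^2$ also has a limit independent of the space. That limit is Lipschitz in $\tau$, because $\|\bar A\|_2^2+v$ is bounded. The number of calls is $\tau P+o(P)$, so the result carries over to discrete time.
\end{proof}

\subsection{Predictability}

\begin{proof}[Proof of Theorem \ref{suff}(c)]
Let $\ell=\sum_rX^{r\T}p_r^*$, where $p^*$ attains $H$, so that $H=P\|\ell\|_2^2$. We apply the usual subgradient estimate to the batch game with best response, $g(u)=u$ and $\theta=1$.

Write $\hat A_t=A(t)/\sqrt P$. With probability tending to one,
\[
\langle x(t),\hat A_t-\ell\rangle\ge-C,\qquad
\langle\ell,\hat A_t-\ell\rangle\ge0,\qquad
\|\hat A_t-\ell\|_2\le C
\]
for all $t$. The first holds because each agent maximizes its score and the initial scores have bounded mean modulus. The second is the optimality of $\ell$, and the third is \eqref{Lq}.

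Since $x(t+1)=x(t)-\hat A_t$, the quantity $\|x(t)+t\ell\|_2^2$ increases by at most $C$ per round. Therefore, in every unbiased space,
\begin{equation}\label{avg}
\Big\|\frac1T\sum_{t<T}\hat A_t-\ell\Big\|_2^2\le\frac CT .
\end{equation}
By (a), the norm of this time average has a limit independent of the space. Let $T\to\infty$.
\end{proof}

\section{Limiting cases}

\subsection{Spaces containing crowds, at large $\alpha$}

\begin{proof}[Proof of Theorem \ref{nec}]
Put $\xi_i=(a_{i1}-a_{i2})/2$, $\omega_i=(a_{i1}+a_{i2})/2$ and $\Omega=\sum_i\omega_i$. Then $H$ is the minimum over $y\in[-1,1]^N$ of
\[
Q(y)=\Big\|\Omega+\sum_iy_i\xi_i\Big\|_2^2=\|\Omega\|_2^2+2\sum_iy_ih_i+\sum_{i,j}J_{ij}y_iy_j,
\]
where $h_i=\sum_{j\ne i}\langle\xi_i,\omega_j\rangle$ and $J_{ij}=\langle\xi_i,\xi_j\rangle$. Also $\E\|\Omega\|_2^2=N/2$.

\emph{The FSS.} Given the $\xi_i$, the coordinates of $\Omega$ are independent and centred. With probability tending to one, all their variances are $N/2+o(N)$. Projecting away the span of the $\xi_i$, whose dimension is at most $N$, gives $\E H/N\ge(1-c)/2-o(1)$.

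\emph{A trial state.} For a general space let $\phi(\rho)=-\rho/2+\rho^2/4$ and
\[
u_{ij}=\sum_{r,r'=1}^2(-1)^{r-1}\phi\big(\rho(a_{ir},a_{jr'})\big),\qquad y_i=\sum_{j\ne i}u_{ij}.
\]
Given either agent, $u_{ij}$ has mean zero and variance $O(1/P)$. Hence
\begin{align*}
\frac{\E Q(y)}N=\frac12&+(N-1)\,\E\big[2u_{12}\langle\xi_1,\omega_2\rangle+J_{11}u_{12}^2+J_{12}u_{12}u_{21}\big]\\
&+(N-1)(N-2)\,\E[J_{12}u_{13}u_{23}].
\end{align*}
The last expectation equals $\E_3\|\E_1\xi_1u_{13}\|_2^2$. The variables $\sqrt2\,\xi_1^\mu$ are orthonormal, so Bessel's inequality bounds it by $C/P^2$. That term is therefore $O(c^2)$.

In the first expectation, $J_{11}$ may be replaced by $1/2$ at a cost of $o(1/P)$. Expand the rest in the four overlaps between agents $1$ and $2$. Suppose a product involves more than one of these overlaps. It has at most three factors, so some strategy occurs in exactly one factor. Averaging over that strategy gives $0$ or $1/(4P)$, and the remaining factors have mean modulus $O(P^{-1/2})$. Such products are $o(1/P)$.

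The products involving only one overlap sum to
\[
\E\big[2\rho\phi+2\phi^2+\rho\phi^2\big]=-\tfrac12\E\rho^2-\tfrac18\E\rho^4 .
\]
Consequently
\begin{equation}\label{trial}
\frac{\E Q(y)}N=\frac12-\frac c2-\frac{c\kappa}8+O(c^2)+o(1).
\end{equation}
These computations also give $\E h_i^2=O(c)$ and $\E\|\sum_iy_i\xi_i\|_2^2=O(cN)$.

\emph{The constraint.} Let $f_i$ be the amount removed when $y_i$ is clipped to $[-1,1]$. Since $|\phi(\rho)|\le\frac34|\rho|$, we have $|u_{12}|\le0.8$ unless two of the four overlaps exceed $1/45$ in modulus. That event has probability $O(P^{-2})$.

Given agent $1$, the variable $y_1$ is a sum of bounded independent centred terms with total variance $O(c)$. After centring, the exceptional terms have a sum which tends to zero in $L^2$ and has bounded moments of all orders. It therefore tends to zero in every $L^q$. For the sum of the other terms, also centred, Bennett's inequality bounds the probability of exceeding $z\ge1$ in modulus by $2(Cc)^{z/0.81}$. With $q=2.2$ it follows that
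\[
\E|f_1|^q\le Cc^{1.2}+o(1).
\]

Clipping increases $Q$ by at most
\[
2N\|f\|_2\|h\|_2+2\Big\|\sum_if_i\xi_i\Big\|_2\Big\|\sum_iy_i\xi_i\Big\|_2+\Big\|\sum_if_i\xi_i\Big\|_2^2 .
\]
On the event of Lemma \ref{groups}, we have $\|\sum_if_i\xi_i\|_2^2\le CN\|f\|_q^2$. The mean increase there is thus at most $CNc^{1.04}+o(N)$. Off that event use $H\le\|\Omega\|_2^2$ and $\E\|\Omega\|_2^4=O(N^2)$. Together with \eqref{trial}, this proves \eqref{upper}.

Suppose that $\kappa$ stays above a positive number along a subsequence. For all large $\alpha$, \eqref{upper} is then strictly below the FSS bound. Since $H/N$ is uniformly integrable, (c) fails. Equation \eqref{avg} holds for every unbiased space and shows that (a) implies (c). So (a) fails as well.
\end{proof}

\subsection{The smallest faithful spaces}

\begin{proof}[Proof of Theorem \ref{size}]
Two draws are equal or opposite with probability $2/M$, so $\kappa\ge2P/M$.

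For the construction, identify the histories with the field $\mathbb F_P$, and choose any set $\Lambda\subset\mathbb F_P$ of size $k$. Take the strategies
\begin{equation}\label{gold}
a^\mu=\pm(-1)^{\operatorname{Tr}(\lambda\mu^3+\beta\mu)},\qquad\lambda\in\Lambda,\quad\beta\in\mathbb F_P .
\end{equation}
These are words of the classical dual BCH code and their complements. Each $\lambda$ gives one RSS. Pairs with the same $\lambda$ contribute $1/k$ to $\kappa$.

The Weil--Carlitz--Uchiyama bound \cite{CU} states that $|\sum_\mu(-1)^{\operatorname{Tr}F(\mu)}|\le2\sqrt P$ for every cubic polynomial $F$. So pairs with different $\lambda$ have $\rho^2\le4/P$. They are distinct strategies, and they contribute at most $4\,\E\rho^2=4/P$.
\end{proof}

\subsection{Reduced and full spaces compared}

Hart and Johnson explain the similarity of the two spaces by picturing the FSS as $2P$ clusters, one around each member of an RSS \cite[Sec.~4.6]{HJ}. A space which really has this structure is not faithful, however large it is. Take all strategies within Hamming distance $\epsilon P$ of the standard RSS, with $0<\epsilon<1/4$ fixed. This space is unbiased and exponentially large, yet $\kappa\ge(1-4\epsilon)^4$. By contrast, \eqref{gold} with $k=\lceil\log m\rceil$ has only $2^{m+1}\lceil\log m\rceil$ strategies and is faithful.

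The criterion is especially simple for linear codes. Suppose the strategies form a binary linear code which contains the all-ones word and has dual distance at least three. If the dual code has $A_4$ words of weight four, then
\[
\kappa=\frac{3P^2-2P+24A_4}{P^3}.
\]
The space is therefore faithful exactly when $A_4=o(P^3)$.

The same threshold governs the spectrum. For unbiased spaces, the eigenvalue distribution of $X^{1\T}X^1$ converges in probability to the Marchenko--Pastur law if and only if $\kappa\to0$. Indeed, its moments are sums of diagrams, so Lemma \ref{poly}(i) gives sufficiency. Conversely, all expected moments are bounded by Lemma \ref{key}. In the fourth moment, the non-crossing patterns of rows reduce exactly by \eqref{iso}, and the single crossing pattern adds $c^2\kappa+o(1)$. For the codes above, this replaces the sufficient condition $A_4=0$ of \cite{XX} by a necessary and sufficient one.

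\section{Conclusion}

For the random-history games considered here, one number computed from the Hamming distances decides whether an unbiased strategy space can stand in for the full one. When $\kappa\to0$, the volatility at finite rescaled times and the predictability curve of the FSS carry over unchanged. This includes the location of the transition in that curve, which the replica calculation \cite{CMZ} places at $\alpha\approx0.3374$ for $s=2$. When $\kappa\not\to0$, crowds and anticrowds of strongly overlapping strategies leave a measurable trace. The dividing size is $2^m$: any diverging multiple of it is enough, and no bounded multiple is.

The on-line game with sign payoff or best response remains open, since the comparison in Section 3.6 needs Lipschitz rules. So does the game with real histories.

\end{document}
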